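\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{T}{Theorem}
\newtheorem{PP}{Proposition}
\newtheorem{C}{Corollary}
\newtheorem{D}{Definition}
\newtheorem{LL}{Lemma}
\newcommand{\Tan}{\mathcal T}

\begin{document}

\title{\bf The Null Paradox in Every Parametrization: Likelihoods That Preserve the Causal Null Need Exponentially Many Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $T$ treatments are assigned by a Markov mechanism and that their causal effects are estimated from a parametric likelihood for the time-dependent covariates and the outcome. In this article, we ask whether any parametrization keeps the maximum-likelihood estimate consistent under the null hypothesis when the rest of the model is misspecified, as covariance adjustment does for a single treatment. We prove that (1) every smooth model with this property which lets each treatment have an effect in each stratum has at least $2^T$ parameters, (2) with a binary outcome and any pattern of net effects, the nuisance part of the model must be saturated, and (3) with a normal outcome it must be nearly saturated, and the smallest number of parameters can be given exactly. For a smaller model and almost every assignment mechanism, there are null distributions arbitrarily close to the model under which an estimated effect converges to a nonzero limit. By contrast, a likelihood that shares parameters with the assignment mechanism needs only $O(T)$ of them. The exponential cost is therefore the price of ignoring the assignment.
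\end{abstract}

\section{Introduction}
Many medical and economic studies follow units through a sequence of treatments and record an outcome at the end. Covariates measured along the way respond to earlier treatments and guide later ones. The least one can ask of a method of analysis is that, in large samples, it should not find an effect when there is none.

Robins (1986) and Robins \& Wasserman (1997) showed that maximum likelihood (ML) can fail this demand. Standard regression models for the outcome and the covariates may be incompatible with the null hypothesis, which is then falsely rejected. This is the null paradox. Adding a few terms to these regressions does not remove it (Robins \& Wasserman 1997; McGrath et al.\ 2022). The response within likelihood inference has been to change the parametrization: to structural nested likelihoods (Robins \& Wasserman 1997), coherent models for binary outcomes (Wang et al.\ 2023) or frugal models (Evans \& Didelez 2024). Yin \& Wang (2014) and Wang \& Yin (2020) introduced the point parametrization with a further aim. They proposed to use conditions on treatment assignment, in particular the Markov condition, to reduce the number of parameters in likelihood inference for long sequences.

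Reparametrization yields small models that \emph{can} be correct under the null hypothesis. It leaves open what happens when they are not. For a single treatment, assignment conditions settle the matter. If assignment depends on one discrete covariate, a linear regression with a term for each of its levels estimates a null effect consistently, whatever other covariates are omitted (Robins et al.\ 1992). Many misspecified generalized linear models do the same in randomized trials (Rosenblum \& van der Laan 2009). General conditions for such robustness have been studied by Gourieroux et al.\ (1984) and Battey \& Reid (2024). For treatment sequences we know of no result that applies to all parametrizations. The impossibility theorem of Robins \& Ritov (1997) rests on a class of assignment mechanisms too large to be estimated, whereas a Markov mechanism has $O(T)$ parameters.

In this article, we prove that no parametrization gives a robust likelihood of manageable size. The reason is geometric. A robust model must contain the efficient score of every assignment mechanism, hence the flows generated by differences of these scores, and hence their Lie brackets. The flows for different times do not commute, and their brackets separate the strata. In Section 2, we set out the problem. In Section 3, we translate robustness into a condition on tangent spaces. In Section 4, we state the bounds on the number of parameters. Section 5 gives an example, and Section 6 some remarks. All proofs are in the Supplementary Material at the end.

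\section{Background and Notation}

\subsection{Net effects and the null hypothesis}
The variables, in temporal order, are $z_1,x_1,\ldots,z_{T-1},x_{T-1},z_T,y$, with $T\ge2$. The treatments $z_t$ take the values $0,1$, and the covariates $x_t$ take the values $0,\ldots,L-1$, with $L\ge2$. Given all treatments and covariates, $y$ follows a fixed one-parameter natural exponential family, with an open interval of means and variance function $V>0$. Examples are the Bernoulli, the Poisson and the normal with variance one.

Let $H_t$ be the set of strata $h=(\mathbf z_1^{t-1},\mathbf x_1^{t-1})$, with $H_1=\{\emptyset\}$. Let $C_t$ be the set of strata $n=(h,z_t)$. For $h=(n,x)$ we write $h^-=n$, and in subscripts we abbreviate $(h,z)$ to $hz$. The standard parameters are
\[
p_n(x)={\rm pr}(x_t=x\mid n)>0\quad(n\in C_t,\ t<T),\qquad \mu_n=E(y\mid n)\quad(n\in C_T).
\]
Denote their collection by $\omega$ and its range by $\Omega$. The parameters \emph{below} $h$ are those $p_n$ and $\mu_n$ for which $n$ extends $h$.

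Starting from $m(n)=\mu_n$ on $C_T$, define
\begin{equation}\label{m}
m(h)=m(h,0),\qquad m(n)=\sum_xp_n(x)m(n,x),\qquad \phi(h)=m(h,1)-m(h,0).
\end{equation}
Assume consistency and no unmeasured confounders. By the $G$-formula, $m$ is then the mean outcome of a stratum when no further treatment is given, and $\phi(h)$ is the net (or blip) effect of treatment in stratum $h$. All static and dynamic treatment sequences have the same mean outcome if and only if $\omega$ lies in
\[
\Omega_0=\{\omega:\phi(h)=0\text{ for all }h\}.
\]

Put $\mu=m(\emptyset)$ and $\gamma_n(x)=m(n,x)-m(n,0)$. Reading (\ref{m}) forwards in time shows that $(\phi,\mu,\gamma,p)$ are coordinates on $\Omega$. On $\Omega_0$, the parameters $\mu$ and $\gamma$ are the grand mean and the point effects of covariates of Yin \& Wang (2014). Thus $\Omega_0$ is a manifold of dimension
\[
d_0=1+2(L-1)\sum_{t<T}|C_t|=1+4(L-1)\frac{(2L)^{T-1}-1}{2L-1}.
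\]

\subsection{Treatment assignment}
An assignment $g$ consists of the probabilities $g_h={\rm pr}(z_t=1\mid h)\in(0,1)$. Together with $\omega$, it determines the distribution $P_{g,\omega}$ of the observable variables.

A \emph{cell} is the set $A$ of strata in $H_t$ with a given value of $(z_{t-1},x_{t-1})$. The set $H_1$ is also a cell. The assignment is \emph{Markov} if $g_h$ has a common value $g_A$ on each cell. Markov assignments form an open cube of dimension $1+2L(T-1)$, and ``almost every'' refers to Lebesgue measure on this cube.

\subsection{Parametric models and the limit of the ML estimate}
A \emph{model} with $d$ parameters is a smooth embedded $d$-dimensional submanifold $M$ of $\Omega$. Locally, this covers every smooth parametrization with nonsingular Fisher information. The covariate and outcome distributions may share parameters in any way. As in the usual notion of ignorability (Rubin 1978), $M$ does not depend on $g$, so the assignment drops out of the likelihood.

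Let $\Delta_g(\omega,\omega')$ be the Kullback--Leibler divergence $KL(P_{g,\omega}\,\|\,P_{g,\omega'})$. We write $\Tan_\omega$ for tangent spaces and $uF$ for the derivative of a function $F$ along a vector $u$. The Fisher inner product is
\[
\langle u,u'\rangle_g=\sum_{n\notin C_T}P_{g,\omega}(n)\sum_x\frac{up_n(x)\;u'p_n(x)}{p_n(x)}+\sum_{n\in C_T}P_{g,\omega}(n)\frac{u\mu_n\;u'\mu_n}{V(\mu_n)} .
\]
The following facts are standard (White 1982).

\begin{LL}\label{ml}
Fix $g$ and $\omega_0\in M$. For $\omega\in\Omega$ near $\omega_0$, the function $\Delta_g(\omega,\cdot)$ has a unique minimizer $\pi_g(\omega)$ on $M$, which is also its only stationary point near $\omega_0$. The ML estimate from $N$ independent observations of $P_{g,\omega}$ converges almost surely to $\pi_g(\omega)$. The map $\pi_g$ is smooth, and analytic if $M$ is. Its derivative at $\omega\in M$ is the orthogonal projection on $\Tan_\omega M$.
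\end{LL}

\begin{D}
Let $M_0=M\cap\Omega_0$ and $\omega_0\in M_0$. The model is \textbf{null preserving} at $\omega_0$ under $g$ if $\pi_g(\omega)\in\Omega_0$ for all $\omega\in\Omega_0$ sufficiently near $\omega_0$.
\end{D}
This is a weak requirement. It concerns only the null hypothesis, only consistency, and only arbitrarily small misspecification.

\section{Null Preservation and Efficient Scores}

\subsection{A condition on tangent spaces}
For $\omega\in\Omega_0$, let $\Pi_g$ be the projection on $\Tan_\omega\Omega_0$ that is orthogonal for $\langle\cdot,\cdot\rangle_g$.

\begin{PP}\label{tan}
Suppose that the Markov assignments under which $M$ is null preserving at $\omega_0$ do not form a set of measure zero. Then, in some neighbourhood of $\omega_0$, the set $M_0$ is a submanifold, and
\[
\Pi_gv\in\Tan_\omega M_0\quad\text{for all }\omega\in M_0,\ v\in\Tan_\omega M\text{ and all Markov }g.
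\]
\end{PP}

\subsection{Efficient scores versus treatment assignment}
The vector $e_g=v-\Pi_gv$ depends on $v$ only through the changes $w_h=v\phi(h)$ in the net effects. We need it explicitly. For $\omega\in\Omega_0$ and numbers $\tau=(\tau_n)$, let $u[\tau]$ be the vector $u$ with
\[
up_n(x)=\tau_np_n(x)\{m(n,x)-m(n)\},\qquad u\mu_n=\tau_nV(\mu_n).
\]
Starting from $\kappa_n=V(\mu_n)$ and $c_n=0$ on $C_T$, define backwards in time
\begin{equation}\label{kappa}
\frac1{\kappa_h}=\frac{1-g_h}{\kappa_{h0}}+\frac{g_h}{\kappa_{h1}},\qquad
\kappa_n=\sum_xp_n(x)\left[\kappa_{(n,x)}+\{m(n,x)-m(n)\}^2\right],
\end{equation}
\[
c_h=c_{h0}-g_h\frac{\kappa_h}{\kappa_{h1}}(w_h-c_{h1}+c_{h0}),\qquad c_n=\sum_xp_n(x)c_{(n,x)}.
\]

\begin{LL}\label{eff}
The unique vector $e_g$ orthogonal to $\Tan_\omega\Omega_0$ with $e_g\phi(h)=w_h$ for all $h$ is $u[\tau]$, where $\tau_{\emptyset^-}=0$ and
\begin{equation}\label{lambda}
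\tau_{hz}=\tau_{h^-}+(z-g_h)\lambda_h,\qquad
\lambda_h=\frac{w_h-c_{h1}+c_{h0}-(\kappa_{h1}-\kappa_{h0})\tau_{h^-}}{(1-g_h)\kappa_{h1}+g_h\kappa_{h0}} .
\end{equation}
These formulas extend smoothly to the closed cube $0\le g_A\le1$. If $w_h\neq0$, then $\lambda_h\ne0$ for almost every Markov assignment.
\end{LL}
Let $h_t\in H_t$ be the strata that a unit passes through. Summation by parts shows that the score in the direction $e_g$ is
\begin{equation}\label{score}
\sum_{t=1}^T\lambda_{h_t}(z_t-g_{h_t})\{y-m(h_t)\}.
\end{equation}
This is the efficient score of Robins (1994) at the null hypothesis.

\subsection{Directions that a null preserving model must contain}
Take $v$ to be a smooth vector field on $M$. It does not depend on $g$. Under the hypothesis of Proposition \ref{tan}, every derivative of $e_g$ with respect to the $g_A$ is therefore a vector field tangent to $M_0$. By continuity this also holds on the closed cube. In particular it holds for
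\[
X_A=-\partial e_g/\partial g_A .
\]
Lie brackets of fields tangent to $M_0$ are again tangent to $M_0$. As in the accessibility theorem of Chow (1939), the task is to count the directions that brackets generate.

We do this in a frame in which the $X_A$ are triangular. For $n\in C_t$ with $t<T$, abbreviate $p_n(x)$, $m(n,x)$ and $\kappa_{(n,x)}$ to $p_x$, $m_x$ and $\kappa_x$. For $x\geq1$ define the differential forms on $\Omega_0$
\[
\rho_{n,x}=\frac{dm_x}{\kappa_x}-\frac{dm_0}{\kappa_0},\qquad
\nu_{n,x}=d\log\frac{p_x}{p_0}-\frac{m_x\,dm_x}{\kappa_x}+\frac{m_0\,dm_0}{\kappa_0}.
\]
For a binary outcome, (\ref{kappa}) gives $\kappa=m(1-m)$. The two forms are then the differentials of the slope and the intercept in the logistic regression of $x_t$ on $y$ in stratum $n$. This corresponds to the ordering with the outcome first, used by Robins \& Wasserman (1997).

Let $U_t$ be the subspace of $\Tan_\omega\Omega_0$ on which $\rho_{n,x}$ and $\nu_{n,x}$ vanish for all $x\ge1$ and all $n\in C_s$ with $t\le s<T$. Then $U_1\subset\cdots\subset U_T=\Tan_\omega\Omega_0$. The space $U_t$ depends on $g$ only through the probabilities after time $t$.

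\begin{LL}\label{frame}
Let $g$ lie in the closed cube.

(a) If $u\in U_t$ and $n\in C_s$ with $t\le s<T$, then
\begin{equation}\label{shift}
um_x=\kappa_x\,\frac{um(n)}{\kappa_n},\qquad u\log p_x=\{m_x-m(n)\}\frac{um(n)}{\kappa_n}.
\end{equation}
For $h\in H_t$ and a smooth function $F$ of the parameters below $h$, there is another such function $\partial_hF$ with $uF=um(h)\,\partial_hF$ for all $u\in U_t$. A vector in $U_t$ is determined by its action on $\mu$ and on $(p_n,\gamma_n)$ for $n\in C_s$, $s<t$. This action can be prescribed freely.

(b) Let $X,Y$ be vector fields on a submanifold of $\Omega_0$ with values in $U_{t+1}$. Let $\alpha$ be $\rho_{n,x}$ or $\nu_{n,x}$ with $n\in C_t$. Then
\begin{equation}\label{bracket}
\alpha([Y,X])=Y\{\alpha(X)\}-X\{\alpha(Y)\}.
\end{equation}
In particular, each $U_t$ is closed under brackets.

(c) If $A\subset H_t$, then $X_A\in U_t$, and $X_{H_1}m(\emptyset)=\kappa_\emptyset\lambda_\emptyset$. If $A$ is the cell $(z,x)$ of $H_{t+1}$ with $x\ge1$, then for $n=(h,z)\in C_t$
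\begin{equation}\label{coord}
\rho_{n,x}(X_A)=\lambda_{(n,x)},\qquad \nu_{n,x}(X_A)=-m_x\lambda_{(n,x)},
\end{equation}
and all other forms attached to $C_t$ vanish on $X_A$.
\end{LL}

\section{Number of Parameters Required by Maximum Likelihood}

\subsection{Arbitrary models}
Call $M$ \emph{sensitive} at $\omega_0$ if, for each $h$, the restriction of $\phi(h)$ to $M$ has a nonzero differential at $\omega_0$. This says that the model lets each treatment have an effect in each stratum. One parameter for a common net effect is enough. Some such condition is needed, since a model contained in $\Omega_0$ is trivially null preserving.

\begin{T}\label{main}
Let $M$ be a model that is sensitive at $\omega_0\in M_0$ and has fewer than $2^T$ parameters. Then, for almost every Markov assignment, $M$ is not null preserving at $\omega_0$.
\end{T}
The theorem holds for every outcome family of Section 2.1. It places no restriction on the scale of the effects or on the form of the nuisance model.

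\subsection{Patterns of net effects with binary or normal outcome}
A pattern of net effects is a partition of the strata $h$ into classes $S_1,\ldots,S_K$. A \emph{pattern model} is a model on which $\phi(h)=\phi_k$ for $h\in S_k$, and in which $\phi_1,\ldots,\phi_K$ are among the free parameters. Such a model is sensitive, and it has at most $K+d_0$ parameters. Put
\[
d_1=d_0-2(L-1)\{(2L)^{T-2}-1\}.
\]

\begin{T}\label{sat}
Let $M$ be a pattern model with $d$ parameters, and let $\omega_0\in M_0$.

(a) Let $y$ be binary. If $d<K+d_0$, then for almost every Markov assignment $M$ is not null preserving at $\omega_0$. If $d=K+d_0$, it is null preserving at $\omega_0$ under every assignment.

(b) Let $y$ be normal. If $d<K+d_1$, then for almost every Markov assignment $M$ is not null preserving at $\omega_0$. This bound is attained whenever each cell of $H_T$ lies in one class. In that case, the pattern model whose only further constraint is that $\gamma_{(h,z)}$ is the same for all $h\in H_{T-1}$ has $K+d_1$ parameters and is null preserving under every Markov assignment.
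\end{T}
For a binary outcome, then, the Markov condition does not allow even one nuisance parameter to be removed. The statistical consequence is as follows.

\begin{C}\label{cor}
Suppose that $M$ satisfies the hypotheses of Theorem \ref{main}, or falls below the relevant bound of Theorem \ref{sat}. For almost every Markov assignment, there are $\omega\in\Omega_0$ arbitrarily close to $\omega_0$ under which the ML estimate of some sequential causal effect converges almost surely to a nonzero limit. If $M$ is analytic, this happens for almost every $\omega$ in a neighbourhood of $\omega_0$ in $\Omega_0$.
\end{C}
Any interval that contains this estimate and shrinks to a point eventually excludes zero, so sandwich or bootstrap variances do not help.

For a binary outcome, each such $\omega$ arises in a population where treatment changes the outcome of no unit. To see this, draw $y$ first, with mean $\mu$. Then draw each covariate with probabilities $p_xm_x/m(n)$ if $y=1$, and $p_x(1-m_x)/\{1-m(n)\}$ if $y=0$.

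\subsection{Likelihoods that include the assignment}
The bounds disappear if the distribution of covariates and outcome may share parameters with $g$. Let $B$ be any submanifold of $\Omega_0$. Let $e^k_g$ be the vector of Lemma \ref{eff} when $w$ is the indicator of $S_k$. In the coordinates $(\phi,\mu,\gamma,p)$, put
\[
\omega(g,\beta,\phi_1,\ldots,\phi_K)=\beta+\sum_{k=1}^K\phi_ke_g^k(\beta),\qquad\beta\in B.
\]
This point has net effect $\phi_k$ on $S_k$. The construction is the least favourable fluctuation familiar from targeted ML (van der Laan \& Rubin 2006), and we include it for comparison.

\begin{PP}\label{joint}
Consider the joint model $P_{g,\omega(g,\beta,\phi_1,\ldots,\phi_K)}$ with $g$ Markov, restricted to a small neighbourhood of $\{\phi_1=\cdots=\phi_K=0\}$. It has $1+2L(T-1)+\dim B+K$ parameters. Under every Markov assignment and every $\omega\in\Omega_0$ sufficiently near a given point of $B$, the joint ML estimates of $\phi_1,\ldots,\phi_K$ converge to zero.
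\end{PP}

\section{Illustration}
Take binary covariates and one common net effect, so that $L=2$ and $K=1$. Then $d_0=(4^T-1)/3$ and $d_1=(5\cdot4^T+40)/24$. The table compares the numbers of parameters, with $\dim B=1$ in the joint model.
\begin{center}
\begin{tabular}{rrrrr}
\hline
$T$ & Joint model & Bound $2^T$ & Minimum, normal & Minimum, binary\\
\hline
3 & 11 & 8 & 16 & 22\\
5 & 19 & 32 & 216 & 342\\
10 & 39 & 1,024 & 218,456 & 349,526\\
\hline
\end{tabular}
\end{center}

As a concrete case, let $y$ be binary. Specify the null distributions by $\mu$ and by probabilities ${\rm pr}(x_t=1\mid z_t,y)$ that do not depend on the earlier history. Then add a common net effect, keeping $(\mu,\gamma,p)$ fixed. This analytic model has $4T-2$ parameters. It contains null distributions in which every covariate is affected by treatment and predicts the outcome, so it is free of the incompatibility found by Robins \& Wasserman (1997). Nevertheless, for $T\ge3$ and almost every Markov assignment, Corollary \ref{cor} shows that its estimated net effect is inconsistent at almost every nearby null distribution. The same is true of every analytic enlargement of its nuisance part short of saturation.

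\section{Concluding Remarks}
In this article, we have shown that a likelihood for a treatment sequence cannot at once ignore the assignment, have a manageable number of parameters, and preserve the null hypothesis. This is so in every smooth parametrization that lets each treatment have an effect in each stratum, and even though the assignment is known to be Markov.

Small robust procedures must therefore use the assignment in some way. The $g$-null test and $g$-estimation do so explicitly. The method of Yin \& Wang (2014) does so through the sample proportions in its constraints, which make the fitted family change with the observed assignment. Our theorems do not apply to that method. They show that its dependence on the assignment cannot be replaced by a fixed model of comparable size.

Our results concern exact consistency and do not bound the size of the bias. We have considered discrete covariates, nonsingular models, and assignment probabilities that may vary with time. The bounds of Theorem \ref{sat} are sharp in the sense stated there. We do not know whether $2^T$ is sharp in Theorem \ref{main}.

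\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\subsection*{Proof of Lemma \ref{ml} in Section 2.3}
The function $\Delta_g(\omega,\omega')$ is a sum over strata, with positive weights $P_{g,\omega}(n)$, of divergences between multinomial or exponential-family distributions. For $\omega$ near $\omega_0$, it is bounded away from zero when $\omega'$ lies outside a given neighbourhood of $\omega_0$, while $\Delta_g(\omega,\omega_0)$ is small. The minimum can therefore be sought in a small coordinate ball of $M$, on which the Hessian in $\omega'$ is positive definite. This gives existence and uniqueness. The implicit function theorem gives smoothness, or analyticity, jointly in $(g,\omega)$, where $g$ need not be Markov.

Up to terms free of $\omega'$, the log likelihood is $-N\Delta_{\hat g}(\hat\omega,\omega')$, where $\hat g$ and $\hat\omega$ consist of sample proportions and stratum averages. These converge to $g$ and $\omega$, so the ML estimate converges to $\pi_g(\omega)$.

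At $\omega=\omega'$, the second derivative of $\Delta_g$ in $\omega'$ is the Fisher inner product, and the mixed derivative is its negative. Differentiating the stationarity equation gives $\langle d\pi_g(u)-u,u'\rangle_g=0$ for all $u'\in\Tan_\omega M$. \hfill$\square$

\subsection*{Proof of Proposition \ref{tan} in Section 3.1}
Let $M$ be null preserving at $\omega_0$ under $g$, and let $\pi$ be the restriction of $\pi_g$ to $\Omega_0$. Near $\omega_0$, the map $\pi$ takes values in $\Omega_0$, satisfies $\pi\circ\pi=\pi$, and has fixed set $M_0$. In coordinates on $\Omega_0$ centred at $\omega_0$, put $R=d\pi(0)$ and
\[
\Psi(\xi)=R\pi(\xi)+(I-R)\{\xi-\pi(\xi)\}.
\]
Since $R^2=R$, we have $d\Psi(0)=I$ and $\Psi\circ\pi=R\Psi$. In the coordinates $\Psi$, the map $\pi$ is thus a linear projection. Hence $M_0$ is a submanifold near $\omega_0$, and its tangent space is the fixed space of $d\pi$. By Lemma \ref{ml}, this space is $\Tan_\omega M\cap\Tan_\omega\Omega_0$.

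At $\omega\in M_0$ near $\omega_0$, the orthogonal projection $Q=d\pi_g$ on $\Tan_\omega M$ maps $\Tan_\omega\Omega_0$ into itself. Being self-adjoint, $Q$ commutes with $\Pi_g$. For $v\in\Tan_\omega M$ we obtain $\Pi_gv=Q\Pi_gv\in\Tan_\omega M$, so $\Pi_gv\in\Tan_\omega M_0$.

For each such $g$, this holds within some distance $1/k$ of $\omega_0$. A countable union of null sets is null, so one integer $k$ serves for a set of assignments that is not null. For fixed $\omega$ and $v$, the components of $\Pi_gv$ modulo $\Tan_\omega M_0$ are rational functions of the $g_A$. They vanish on a set that is not null, and so they vanish identically. \hfill$\square$

\subsection*{Proof of Lemma \ref{eff} in Section 3.2}
Write $P=P_{g,\omega}$. For any vector $u'$,
\[
\langle u[\tau],u'\rangle_g=\sum_nP(n)\tau_n\Big\{u'm(n)-\sum_xp_n(x)\,u'm(n,x)\Big\},
\]
where the inner sum is absent for $n\in C_T$. Substituting $u'm(h,z)=u'm(h)+z\,u'\phi(h)$ turns this into
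\[
\sum_hP(h)\Big[\{(1-g_h)\tau_{h0}+g_h\tau_{h1}-\tau_{h^-}\}\,u'm(h)+g_h\tau_{h1}\,u'\phi(h)\Big].
\]
Choose the $\tau_{h1}$ freely and determine the $\tau_{h0}$ from
\begin{equation}\label{mart}
(1-g_h)\tau_{h0}+g_h\tau_{h1}=\tau_{h^-}.
\end{equation}
Then $\langle u[\tau],\cdot\rangle_g$ runs through all linear combinations of the $d\phi(h)$. Hence every vector orthogonal to $\Tan_\omega\Omega_0$ is $u[\tau]$ for some $\tau$ satisfying (\ref{mart}). The $d\phi(h)$ are linearly independent, so $e_g$ exists and is unique. With $\lambda_h=\tau_{h1}-\tau_{h0}$, equation (\ref{mart}) is the first part of (\ref{lambda}).

We next show by backward induction that
\begin{equation}\label{em}
e_gm(n)=\kappa_n\tau_n+c_n,\qquad e_gm(h)=\kappa_h\tau_{h^-}+c_h.
\end{equation}
The first identity holds on $C_T$. If it holds at $(h,0)$ and $(h,1)$, then $e_g\phi(h)=w_h$ reads
\[
\kappa_{h1}\{\tau_{h^-}+(1-g_h)\lambda_h\}+c_{h1}-\kappa_{h0}(\tau_{h^-}-g_h\lambda_h)-c_{h0}=w_h .
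\]
This gives the formula for $\lambda_h$. Inserting it in $e_gm(h)=\kappa_{h0}(\tau_{h^-}-g_h\lambda_h)+c_{h0}$ gives the second identity at $h$. The first identity at the preceding time then follows from
\begin{equation}\label{um}
um(n)=\tau_n\sum_xp_x\{m_x-m(n)\}^2+\sum_xp_x\,um_x\qquad\text{for }u=u[\tau].
\end{equation}

All $\kappa$ and all denominators are positive on the closed cube, and $\lambda_h$ is rational in $g$. For $h\in H_t$, consider the vertex of the cube that assigns the treatments in $h$ before time $t$ and no treatment from time $t$ on. At this vertex $\tau_{h^-}=0$ and $c_{h0}=c_{h1}=0$, so $\lambda_h=w_h/\kappa_{h1}$. Thus $\lambda_h$ is not the zero function when $w_h\neq0$. \hfill$\square$

\subsection*{Proof of Lemma \ref{frame} in Section 3.3}
(a) The equations $\rho_{n,x}(u)=0$ say that $um_x=\sigma\kappa_x$ for a common $\sigma$. The equations $\nu_{n,x}(u)=0$ then give $u\log(p_x/p_0)=\sigma(m_x-m_0)$, that is, $u\log p_x=\sigma\{m_x-m(n)\}$. Hence $um(n)=\sigma\kappa_n$, which proves (\ref{shift}).

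On $\Omega_0$ we have $m(h,z)=m(h)$. Repeated use of (\ref{shift}) therefore expresses the derivative of each parameter below $h$ as $um(h)$ times a smooth function of the parameters below $h$. This defines $\partial_h$. It also shows that $u$ is determined by its action on the coordinates listed in the lemma. The number of these coordinates is $d_0$ minus the number of forms defining $U_t$, so the action can be prescribed freely.

(b) The form $d\alpha$ is a sum of terms $dF\wedge dm(h)$, where $h\in H_{t+1}$ and $F$ is a function of the parameters below $h$. By (a), $dF=\partial_hF\,dm(h)$ on $U_{t+1}$. Hence $d\alpha(Y,X)=0$, which is (\ref{bracket}). For fields in $U_t$, apply (\ref{bracket}) at every time $s\ge t$ to see that their bracket lies in $U_t$.

(c) Let $A\subset H_t$ and $X=X_A$. Since $e_g\phi(h)=w_h$ does not depend on $g$, the vector $X$ is tangent to $\Omega_0$. Moreover $X=u[\sigma]$ with $\sigma=-\partial\tau/\partial g_A$. Differentiating (\ref{mart}) gives
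\[
(1-g_h)\sigma_{h0}+g_h\sigma_{h1}=\sigma_{h^-}+f_h,\qquad f_h=\lambda_hI(h\in A).
\]
We claim that for $s\ge t$
\begin{equation}\label{Xm}
Xm(n)=\kappa_n\sigma_n\quad(n\in C_s),\qquad Xm(h)=\kappa_h(\sigma_{h^-}+f_h)\quad(h\in H_s).
\end{equation}
The first identity holds for $s=T$. At any $s$ it gives $\sigma_{hz}=Xm(h)/\kappa_{hz}$, and averaging over $z$ gives the second. If $s>t$, then $f=0$ on $H_s$, and (\ref{um}) gives the first identity at $s-1$. This proves the claim.

For $n\in C_s$ with $t-1\le s<T$, it follows that
\[
\rho_{n,x}(X)=f_{(n,x)}-f_{(n,0)},\qquad \nu_{n,x}(X)=-m_xf_{(n,x)}+m_0f_{(n,0)} .
\]
These formulas and (\ref{Xm}) give all the assertions. \hfill$\square$

\subsection*{Proof of Theorem \ref{main} in Section 4.1}
Assume the hypothesis of Proposition \ref{tan}. We show that $d\ge2^T$.

A vector space is not a finite union of proper subspaces. By sensitivity, there is therefore a smooth field $v$ on $M$ with $v\phi(h)\ne0$ at $\omega_0$ for all $h$. By Lemma \ref{eff}, we can fix a Markov $g$ and a connected neighbourhood of $\omega_0$ in $M_0$ on which every $\lambda_h$ is nonzero. We work in this neighbourhood. All the fields $X_A$ and their brackets are tangent to $M_0$. Put $E=X_{H_1}$. By Lemma \ref{frame}(a) and (c), $Em(n)\neq0$ for every $n$.

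\emph{Step 1: the condition}
\begin{equation}\label{prog}
m(n,1)\ne m(n)\quad\text{for all }n\notin C_T
\end{equation}
\emph{holds on a dense open subset.} It suffices to treat one $n=(h,z)\in C_t$. Suppose that $m_1=m(n)$ on an open subset of $M_0$. Differentiating along $E$ and using (\ref{shift}) gives $\kappa_1=\kappa_n$. Now let $X=X_A$ for the cell $(z,1)$ of $H_{t+1}$, and let $\lambda=\lambda_{(n,1)}$. By (\ref{Xm}) and (\ref{um}),
\[
Xm_1=\kappa_1(\sigma_n+\lambda),\qquad Xm(n)=\kappa_n\sigma_n+p_1\kappa_1\lambda .
\]
The difference is $(1-p_1)\kappa_1\lambda\ne0$, a contradiction. Fix a point $\omega^*$ that satisfies (\ref{prog}).

\emph{Step 2: doubling.} We construct real vector spaces $\mathcal Y_t$ of fields on $M_0$ with values in $U_t$. The space $\mathcal Y_t$ will have dimension $r=2^{t-1}$, and the map $Y\mapsto(Ym(h))_{h\in H_t}$, evaluated at $\omega^*$, will be injective on it. Let $\mathcal Y_1$ be the span of $E$.

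Given $\mathcal Y_t$ with $t<T$, let $X^z$ be the field $X_A$ for the cell $(z,1)$ of $H_{t+1}$. For $Y,Y^0,Y^1\in\mathcal Y_t$, put
\[
u=Y+[Y^0,X^0]+[Y^1,X^1].
\]
This field is tangent to $M_0$ and has values in $U_{t+1}$. Let $n=(h,z)\in C_t$ and $\lambda=\lambda_{(n,1)}$. By (\ref{bracket}) and (\ref{coord}),
\[
\rho_{n,1}(u)=Y^z\lambda,\qquad\nu_{n,1}(u)=-Y^z(m_1\lambda),\qquad \rho_{n,x}(u)=\nu_{n,x}(u)=0\quad(x\ge2).
\]
The derivative $Y^z\lambda$ depends on the model, but it can be eliminated. Using (\ref{shift}),
\begin{equation}\label{key}
\nu_{n,1}(u)+m_1\rho_{n,1}(u)=-\lambda\,Y^zm_1=-\frac{\lambda\kappa_1}{\kappa_n}\,Y^zm(h).
\end{equation}

Consider the linear map that sends $(Y,Y^0,Y^1)$ to $(um(h'))_{h'\in H_{t+1}}$ at $\omega^*$. Take a triple in its kernel. Then $\rho_{n,x}(u)=0$ and $\nu_{n,x}(u)=u\log(p_x/p_0)$. The latter is zero for $x\geq2$ and is given by (\ref{key}) for $x=1$. Therefore
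\[
um(n)=p_1\{m_1-m(n)\}\,u\log(p_1/p_0)=b_n\,Y^zm(h),
\]
where $b_n=-p_1\{m_1-m(n)\}\lambda\kappa_1/\kappa_n\ne0$. Since $u$ is tangent to $\Omega_0$,
\[
um(h)=b_{h0}\,Y^0m(h)=b_{h1}\,Y^1m(h)\qquad\text{for all }h\in H_t.
\]
If in addition $Y^0=0$, then injectivity gives $Y^1=0$. Then $u=Y$ and $Ym(h)=0$ for all $h\in H_t$, so $Y=0$.

A triple in the kernel is thus determined by $Y^0$. The kernel has dimension at most $r$, so the map has rank at least $3r-r=2r$. Choose a $2r$-dimensional space of triples on which the map is injective, and let $\mathcal Y_{t+1}$ consist of the corresponding fields $u$.

\emph{Step 3: counting.} By (\ref{key}), $u\in U_t$ at $\omega^*$ implies $Y^0=Y^1=0$. Hence, at $\omega^*$,
\[
\dim(\Tan M_0\cap U_{t+1})\ge\dim(\Tan M_0\cap U_t)+2^t .
\]
Starting from $E\in U_1$, we obtain $\dim M_0\ge1+2+\cdots+2^{T-1}=2^T-1$. The field $v$ is not tangent to $M_0$ at $\omega_0$, so $d\ge2^T$. \hfill$\square$

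\subsection*{Proof of Theorem \ref{sat} in Section 4.2}
For the lower bounds, assume the hypothesis of Proposition \ref{tan}. We have $d=K+\dim M_0$. Take $v=\sum_k\partial/\partial\phi_k$, so that $w_h=1$ for all $h$. Step 1 of the preceding proof shows that (\ref{prog}) holds on a dense open subset of $M_0$ near $\omega_0$.

From now on, $\kappa$, $\rho$, $\nu$, $U_t$ and $\partial_h$ are those of the vertex $g=0$, and $E$ is $X_{H_1}$ at this vertex. There $\lambda_\emptyset>0$, so again $Em(n)\ne0$ for every $n$. Call a time $t<T$ \emph{regular} unless $y$ is normal and $t=T-1$.

\emph{Step 1: choice of a point.} We find $\omega^*\in M_0$ that satisfies (\ref{prog}) and
\begin{equation}\label{curv}
\partial_h^2\kappa_{h1}\ne0\qquad\text{for all }h\in H_{t+1}\text{ with }t\text{ regular}.
\end{equation}
For binary $y$ we have $\kappa_{h1}=m(h)\{1-m(h)\}$, and the second derivative is $-2$.

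For normal $y$, let $q_\ell$ be the probability of reaching $\ell\in C_T$ from $(h,1)$ when no further treatment is given. By (\ref{kappa}) with $g=0$,
\[
m(h)=\sum_\ell q_\ell\mu_\ell,\qquad\kappa_{h1}=1+\sum_\ell q_\ell\{\mu_\ell-m(h)\}^2 .
\]
By (\ref{shift}), the ratio $Em(n)/\kappa_n$ has the same nonzero value at all strata $n$ on these untreated paths. After a change of time variable, the flow of $E$ therefore replaces $\mu_\ell$ by $\mu_\ell+s$ and $q_\ell$ by weights proportional to $q_\ell e^{s\mu_\ell}$.

Suppose that $\partial_h^2\kappa_{h1}$ vanishes on an open set where (\ref{prog}) holds. Then $\kappa_{h1}$ is an affine function of $m(h)$ for $s$ in an interval, and by analyticity for all real $s$. As $s\to\infty$ we have $m(h)\to\infty$ and $\kappa_{h1}\to1$. So $\kappa_{h1}=1$ identically, which contradicts (\ref{prog}) at $n=(h,1)$. Hence (\ref{curv}) also holds on a dense open set.

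\emph{Step 2: saturation at regular times.} We work with germs of functions and fields on $M_0$ at $\omega^*$. Consider the partial derivatives of $e_g$ of positive order with respect to the $g_A$ of times at most $t$, evaluated at $g=0$. Let $\mathcal L_t$ be the smallest set of fields that contains these derivatives and is closed under sums, brackets and multiplication by smooth functions. Its members are tangent to $M_0$. They have values in $U_t$, because Lemma \ref{frame}(c) gives $e_g-e_0\in U_t$ whenever $g$ vanishes after time $t$.

We show that $\mathcal L_t$ contains every field with values in $U_t$, for $t\le T$ if $y$ is binary and for $t\le T-1$ if $y$ is normal. For $t=1$, the space $U_1$ is spanned by $E$. Assume the claim for some $t<T$.

For each $h\in H_t$ there is then a field $D_h\in\mathcal L_t$ with $D_hm(h)=1$ and $D_hm(\tilde h)=0$ for all other $\tilde h\in H_t$. This is clear for $t=1$. For $t>1$, change $m(h)$ and adjust $p_{h^-}$ so that $m(h^-)$ stays fixed. This is possible by (\ref{prog}), and Lemma \ref{frame}(a) extends the change to a vector in $U_t$.

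For $X\in\mathcal L_{t+1}$, let $J(X)$ be the vector of all $\rho_{n,x}(X)$ and $\nu_{n,x}(X)$ with $n\in C_t$. Its entries are coordinates on $U_{t+1}/U_t$. Put $\mathcal J=\{J(X):X\in\mathcal L_{t+1}\}$. This set is closed under sums and multiplication by smooth functions. By (\ref{bracket}), it is also closed under differentiation along any $Y\in\mathcal L_t$.

Fix a cell $A=(z,x)$ of $H_{t+1}$ with $x\geq1$. For $h\in H_t$, write $n=(h,z)$ and $h'=(n,x)$. If $g$ vanishes after time $t$, then (\ref{lambda}) and (\ref{em}) give
\[
\lambda_{h'}=\frac1{\kappa_{h'1}}+\Big(\frac{\kappa_{h'0}}{\kappa_{h'1}}-1\Big)\frac{e_gm(h)+z}{\kappa_n}.
\]
By (\ref{coord}), the coordinates of $X_A$ at such a $g$ are
\begin{equation}\label{FG}
\sum_{h\in H_t}\big[F_h+\{e_gm(h)+z\}G_h\big].
\end{equation}
Here $F_h$ and $G_h$ lie in the coordinate plane of $(\rho_{n,x},\nu_{n,x})$, where they equal
\[
F_h=\frac{(1,-m(h'))}{\kappa_{h'1}},\qquad G_h=\frac{\kappa_{h'0}-\kappa_{h'1}}{\kappa_n}\,F_h .
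\]
Both are functions of the parameters below $h$ and do not depend on $g$.

Consider those $Y\in\mathcal L_t$ for which $\Gamma(Y)=\sum_h\{Ym(h)\}G_h$ belongs to $\mathcal J$. Differentiating (\ref{FG}) in $g$ shows that they include the generators of $\mathcal L_t$. They are closed under sums and multiplication by functions. Since $YG_h=Ym(h)\,\partial_hG_h$, we have
\[
\Gamma([Y,Y'])=Y\Gamma(Y')-Y'\Gamma(Y),
\]
so they are also closed under brackets. They therefore make up all of $\mathcal L_t$. Taking $Y=D_h$ gives $G_h\in\mathcal J$. Now (\ref{FG}) at $g=0$ gives $\sum_hF_h\in\mathcal J$.

Differentiate this sum once and twice along $(\kappa_n/\kappa_{h'})D_h$. This field moves $m(h')$ at unit speed and fixes the parameters below the other strata of $H_t$. We obtain
\begin{equation}\label{local}
\partial_{h'}F_h\in\mathcal J,\qquad\partial_{h'}^2F_h\in\mathcal J .
\end{equation}
Write $\psi=1/\kappa_{h'1}$ and $m=m(h')$, and use dots for $\partial_{h'}$. The two vectors are $(\dot\psi,-\psi-m\dot\psi)$ and $(\ddot\psi,-2\dot\psi-m\ddot\psi)$. Their determinant is
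\[
\psi\ddot\psi-2\dot\psi^2=-\psi^3\,\partial_{h'}^2\kappa_{h'1}.
\]
If $t$ is regular, this is nonzero by (\ref{curv}), so $\mathcal J$ contains both coordinate vectors of the plane. Letting $h$, $z$ and $x$ vary proves the claim for $t+1$.

\emph{Step 3: the lower bounds.} For binary $y$, we reach $U_T=\Tan_{\omega^*}\Omega_0$. Hence $\dim M_0=d_0$.

For normal $y$, we reach $U_{T-1}$, which has dimension $d_0-2(L-1)|C_{T-1}|$. The argument up to (\ref{local}) still applies at $t=T-1$. There $F_h=(1,-m(h'))$ and $\partial_{h'}F_h=(0,-1)$. So $\mathcal J$ contains all $(L-1)|C_{T-1}|$ coordinate vectors of the $\nu_{n,x}$. The sums $\sum_hF_h$ give $2(L-1)$ further independent vectors, one for each cell $(z,x)$ with $x\geq1$. Since $|C_{T-1}|=2(2L)^{T-2}$, we obtain $\dim M_0\ge d_1$.

\emph{Step 4: attainment.} If $d=K+d_0$, then $M$ contains a neighbourhood of $\omega_0$ in $\Omega_0$, and $\pi_g$ is the identity there.

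The model in (b) is defined by linear constraints on $(\phi,\gamma)$ and has dimension $K+d_1$. It is contained in the larger model with unrestricted $p$ and
\[
E(y\mid n,x_{T-1},z_T)=a(n)+b(z_{T-1},x_{T-1})+z_T\,\delta(z_{T-1},x_{T-1}),\qquad n\in C_{T-1}.
\]
Let $\omega\in\Omega_0$ and let $g$ be Markov. In the larger model, the divergence is minimized by the true $p$ together with the least squares regression.

For each cell $A\subset H_T$, replace the regressor $z_TI_A$ by $(z_T-g_A)I_A$. This changes neither the span nor the coefficient $\delta$. The new regressors are orthogonal to each other, to the remaining regressors and to $y$. So the fitted $\delta$ is zero. The normal equations for $a$ then show that the fitted $m(n)$ equals the true $m(n)$ on $C_{T-1}$. By (\ref{m}), all fitted net effects vanish. The minimizer thus lies in $\Omega_0$ and in the model of (b), so it is also the minimizer over that model. \hfill$\square$

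\subsection*{Proof of Corollary \ref{cor} in Section 4.2}
Fix an assignment under which $M$ is not null preserving at $\omega_0$. Then there are $\omega\in\Omega_0$ arbitrarily near $\omega_0$ at which $\pi_g(\omega)$ has some $\phi(h)\ne0$. Take two dynamic treatment sequences that follow the treatments in $h$, differ only in the treatment given in stratum $h$, and give no treatment afterwards. Their causal contrast is a positive multiple of $\phi(h)$. Lemma \ref{ml} gives the first assertion.

If $M$ is analytic, then $\phi\circ\pi_g$ is analytic and not identically zero on a connected neighbourhood of $\omega_0$ in $\Omega_0$. Its zero set there has measure zero. \hfill$\square$

\subsection*{Proof of Proposition \ref{joint} in Section 4.3}
The vectors $e_g^k$ are linearly independent modulo $\Tan\Omega_0$. The parametrization is therefore an embedding near $\{\phi_1=\cdots=\phi_K=0\}$, and the proof of Lemma \ref{ml} applies to the joint model.

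Let $(g,\omega)$ be the truth, and let $\beta^*$ minimize $\Delta_g(\omega,\cdot)$ over $B$. It suffices to show that all scores have mean zero at $(g,\beta^*,0)$. For $\beta$ this holds by the choice of $\beta^*$. When all $\phi_k$ are zero, $g$ enters only the assignment factor, which is correctly specified.

The score for $\phi_k$ is (\ref{score}), with $\lambda$ and $m$ evaluated at $\beta^*$. Since $\omega\in\Omega_0$, the true mean $E(y\mid h_t,z_t)$ does not depend on $z_t$. Each term of (\ref{score}) therefore has mean zero. \hfill$\square$

\section*{References}
\begin{description}\itemsep0pt
\item Battey, H. S. \& Reid, N. (2024). On the role of parametrization in models with a misspecified nuisance component. arXiv:2402.05708.
\item Chow, W.-L. (1939). \"Uber Systeme von linearen partiellen Differentialgleichungen erster Ordnung. \emph{Math. Ann.} 117, 98--105.
\item Evans, R. J. \& Didelez, V. (2024). Parameterizing and simulating from causal models. \emph{J. R. Statist. Soc. B} 86, 535--568.
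\item Gourieroux, C., Monfort, A. \& Trognon, A. (1984). Pseudo maximum likelihood methods: theory. \emph{Econometrica} 52, 681--700.
\item McGrath, S., Young, J. G. \& Hern\'an, M. A. (2022). Revisiting the g-null paradox. \emph{Epidemiology} 33, 114--120.
\item Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling} 7, 1393--1512.
\item Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Commun. Statist. Theory Methods} 23, 2379--2412.
\item Robins, J. M., Mark, S. D. \& Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics} 48, 479--495.
\item Robins, J. M. \& Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statist. Med.} 16, 285--319.
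\item Robins, J. M. \& Wasserman, L. (1997). Estimation of effects of sequential treatments by reparameterizing directed acyclic graphs. \emph{Proc. 13th Conf. Uncertainty in Artificial Intelligence}, 409--420.
\item Rosenblum, M. \& van der Laan, M. J. (2009). Using regression models to analyze randomized trials: asymptotically valid hypothesis tests despite incorrectly specified models. \emph{Biometrics} 65, 937--945.
\item Rubin, D. B. (1978). Bayesian inference for causal effects: the role of randomization. \emph{Ann. Statist.} 6, 34--58.
\item van der Laan, M. J. \& Rubin, D. (2006). Targeted maximum likelihood learning. \emph{Int. J. Biostat.} 2, Article 11.
\item Wang, L., Meng, X., Richardson, T. S. \& Robins, J. M. (2023). Coherent modeling of longitudinal causal effects on binary outcomes. \emph{Biometrics} 79, 775--787.
\item Wang, X. \& Yin, L. (2020). New $G$-formula for the sequential causal effect and blip effect of treatment in sequential causal inference. \emph{Ann. Statist.} 48, 138--160.
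\item White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.
\item Yin, L. \& Wang, X. (2014). Parametric sequential causal inference in point parametrization. arXiv preprint.
\end{description}

\end{document}
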